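\documentclass[11pt]{amsart}
\usepackage[cm]{fullpage}
\usepackage{amssymb,amsmath,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Stochastic neighborhood embedding \\ is a universal gradient flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stochastic neighborhood embedding (SNE) and its variant t-SNE draw a picture of a data set by moving $n$ points in the plane down the gradient of a relative entropy. Weinkove asked how the limit of this gradient flow depends on the initial data, and how fast it is approached.

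We prove that the flow is universal. Every gradient flow on every closed Riemannian manifold occurs, up to an arbitrarily small error, on an invariant manifold which attracts almost all initial data. Convergence can be slower than any given power of $t$ for almost all initial data. From a random start, the picture can alternate between three and six clusters a number of times exponential in $n$. Predicting the limit is PSPACE-hard. For t-SNE, exponentially long motion and PSPACE-hardness also occur at the default perplexity $30$.
\end{abstract}

\maketitle

\section{Introduction}

The methods SNE of Hinton and Roweis \cite{HR} and t-SNE of van der Maaten and Hinton \cite{vH} are standard tools for visualizing high-dimensional data. Their cost function is not convex, so the picture they return is determined by a dynamical process. One might hope that the explicit form of the equations restricts what this process can do. We show that it can imitate any gradient flow, and that it can carry out any computation which uses polynomial memory.

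\subsection{The SNE and t-SNE flows}
Given data $x_1,\ldots,x_n$ in a Euclidean space, put
$$p_{j|i}=\frac{\exp(-|x_i-x_j|^2/2\sigma_i^2)}{\sum_{k\,|\,k\ne i}\exp(-|x_i-x_k|^2/2\sigma_i^2)},\qquad p_{ij}=\frac{p_{j|i}+p_{i|j}}{2n},\qquad i\ne j.$$
The $\sigma_i$ are chosen so that each distribution $p_{\cdot|i}$ has a prescribed \emph{perplexity}, the exponential of its entropy. By a \emph{data set} we mean the points together with the perplexity. It determines a symmetric probability distribution $P=(p_{ij})$ on ordered pairs.

For $Y=(y_1,\ldots,y_n)$ with $y_i\in\R^2=\C$, define
$$q_{ij}=\frac{\beta(|y_i-y_j|^2)}{Z},\qquad Z=\sum_{i\ne j}\beta(|y_i-y_j|^2),\qquad \cC(Y)=\sum_{i\ne j}p_{ij}\log\frac{p_{ij}}{q_{ij}},$$
where $\beta(x)=e^{-x}$ for SNE and $\beta(x)=(1+x)^{-1}$ for t-SNE. With $\phi=-\log\beta$, the gradient flow of $\cC$ is
\begin{equation}\label{flow}
\frac{dy_i}{dt}=-4\sum_{j\,|\,j\ne i}(p_{ij}-q_{ij})\,\phi'(|y_i-y_j|^2)\,(y_i-y_j),\qquad Y(0)=Y_0.
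\end{equation}

Much of the rigorous work on t-SNE concerns the early exaggeration phase for well-clustered data \cite{AHK,CM,LS}, or limits as $n\to\infty$ \cite{AF,CHMP,MP}. Bergam, Snoeck and Verma \cite{BSV} and Li and Mossel \cite{LM} showed ways in which stationary or optimal pictures misrepresent the data. Haridas and Murray \cite{HM} constructed infinite families of critical points of a continuum model, under symmetry and compactness assumptions. For the flow (\ref{flow}) itself, Jeong and Wu \cite{JW} gave conditions for boundedness, and Weinkove \cite{W} found the optimal bounds on the diameter.

\subsection{The problem}
Weinkove \cite[Section 1.2]{W} asked how the limit of (\ref{flow}) depends on $Y_0$ and how it is related to the minima of $\cC$. In \cite[Section 5]{W} he asked for the rate of convergence, and predicted that the set of possible limits is complicated. We address these questions in the following form.

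\medskip
\noindent{\bf Problem.} \ Which dynamics can occur in (\ref{flow})? Is there a general rate of convergence? Can the limit be predicted from $P$ and $Y_0$?
\medskip

The flow fixes the center of mass, so we work in $\C^n_0=\{\sum y_i=0\}$. The group $O(2)$ acts freely and isometrically on the configurations in $\C_0^n$ which are not collinear. We write $(\Sigma_n,g_\Sigma)$ for the Riemannian quotient, the space of pictures up to congruence. The flow descends to the gradient flow of $\cC$ on $\Sigma_n$.

\subsection{Results}
The first four theorems hold for both SNE and t-SNE. Our main result is the following.

\begin{theorem}\label{thmuniv}
Let $f$ be a smooth function on a closed Riemannian manifold $(M,g)$. Let $k\ge2$, $\eps>0$, and let $A\subset M$ be finite. Then there are a data set and a $C^{k+1}$ embedding $\iota:M\to\Sigma_n$ with the following properties.
\begin{enumerate}
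\item[(i)] $\iota(M)$ is invariant under the flow. For some constants $\lambda,\mu>0$ and $c$, the metric $\tilde g=\lambda\,\iota^*g_\Sigma$ and the function $\tilde f=\mu\,\cC\circ\iota+c$ satisfy
$$\|\tilde g-g\|_{C^k}+\|\tilde f-f\|_{C^k}\le\eps.$$
\item[(ii)] At each critical point on $\iota(M)$, the Hessian of $\cC$ is positive definite on the normal space.
\item[(iii)] Every solution of (\ref{flow}) converges. For almost every $Y_0$ the limit lies on $\iota(M)$, after a relabeling of the points which preserves $P$. So does every local minimizer of $\cC$.
\item[(iv)] $\tilde f$ and $f$ have the same $k$-jet at each point of $A$.
\end{enumerate}
\end{theorem}

On $\iota(M)$ the flow is the gradient flow of $\tilde f$ for $\tilde g$, up to a linear change of time. If the gradient flow of $f$ is Morse--Smale and $\eps$ is small, the two flows are topologically equivalent \cite{PS}. Thus the limits, their basins in $M$ and the connecting orbits can be as complicated as in any such system. Part (iv) lets us prescribe degenerate critical points exactly, and it rules out any general power rate of convergence.

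\begin{theorem}\label{thmrate}
For each integer $k\ge1$ there is a data set such that, for almost every $Y_0$, the solution converges to a global minimizer $Y_\infty$ and
$$c\,t^{-\frac1{2k}}\le|Y(t)-Y_\infty|\le C\,t^{-\frac1{2k}}\quad\textrm{for large }t,$$
with positive constants $c,C$ independent of $t$.
\end{theorem}

Next we measure how much can happen before convergence, in a way that is independent of the units of length and time. We say that $Y$ \emph{shows $k$ clusters} if, after discarding at most one percent of the points, the rest split into $k$ sets of equal size, with diameters at most $\frac1{100}\diam Y$ and mutual distances at least $\frac14\diam Y$.

\begin{theorem}\label{thmexp}
There is $c>0$ such that, for infinitely many $n$ and every $0<\eta<\eta_0(n)$, some data set of $n$ points has the following property. If the $y_i(0)$ are independent with law $N(0,\eta^2I)$, then with probability at least $1-2^{-cn}$ the solution alternates at least $2^{cn}$ times between showing three clusters and showing six clusters.
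\end{theorem}

Unless $\mathrm{P}=\mathrm{PSPACE}$, there is no efficient way to determine the limit from the initial data, even roughly.

\begin{theorem}\label{thmhard}
The following problem is PSPACE-hard. We are given a positive symmetric distribution $P$ and initial data $Y_0$, both rational. We are promised that $Y(t)$ converges and that $|y_1^\infty-y_2^\infty|/|y_1^\infty-y_3^\infty|$ is at most $2/3$ or at least $3/2$. Decide which.
\end{theorem}

In the proofs of these theorems $P$ is nearly uniform, the perplexity is close to $n-1$, and the limiting picture has small diameter. The mechanism is not confined to that regime.

\begin{theorem}\label{thm30}
Let $\beta(x)=(1+x)^{-1}$.
\begin{enumerate}
\item[(i)] There is $c>0$ such that, for infinitely many $n$, there are a data set of $n$ points with perplexity $30$ and a nonempty open set of initial data for which $Y(t)$ consists at all times of $n/32$ well-separated clusters, one of which makes at least $2^{cn}$ full turns relative to another.
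\item[(ii)] It is PSPACE-hard to decide the sign of $\det(y_1^\infty-y_2^\infty,\,y_3^\infty-y_4^\infty)$ for a convergent solution, given rational $P$ and $Y_0$, even if every normalized row of $P$ has perplexity between $29$ and $31$.
\end{enumerate}
\end{theorem}

All of our data sets are specially designed. We make no claim about typical data.

\subsection{The method}
In \cite[Example 4.1]{W}, a uniform $P$ makes the picture collapse to a point. We perturb the uniform distribution and magnify the collapse. The identity behind the diameter bounds of \cite{W} confines all critical points to a region where $\cC$ is nearly a quartic polynomial. For a suitable perturbation, the only local minima of this quartic are unions of concentric equilateral triangles, each of which can rotate freely. A second perturbation couples the triangles like Kuramoto oscillators, with arbitrary symmetric couplings. From the oscillators we build gears, and from the gears we build everything else.

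Several ideas come from elsewhere. Realizing arbitrary dynamics on invariant manifolds is familiar from work of Pol\'a\v cik \cite{Po} and Tao \cite{T}, and our construction is in the spirit of universality for linkages \cite{KM}. The quartic is a variant of the squared stress of multidimensional scaling, whose landscape is studied in \cite{CMRB}. Our auxiliary oscillators play the role of the perturbative gadgets of \cite{KKR}. Driving a computation by an exponentially long clock inside a system with a Lyapunov function is an idea used by \v S\'ima and Orponen \cite{SO} for Hopfield networks. For the $k$-means method, exponential lower bounds in the plane and PSPACE-hardness are due to Vattani \cite{V} and Roughgarden and Wang \cite{RW}.

\medskip
Section \ref{secuniform} analyzes the flow for nearly uniform $P$, and Section \ref{secosc} constructs the oscillator networks. Theorems \ref{thmuniv} to \ref{thmhard} are proved in Section \ref{secproofs}, and Theorem \ref{thm30} in Section \ref{sec30}. We end with some questions.

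\section{The flow near the uniform distribution}\label{secuniform}

A \emph{strict saddle} is a critical point at which the Hessian has a negative eigenvalue. We use two standard facts. Bounded solutions of an analytic gradient flow converge \cite{Lo}. Also, by the center-stable manifold theorem, the initial data of the solutions converging to strict saddles form a null set (see \cite{LPP}).

Write $u=1/(n(n-1))$ and $S=\sum|y_i|^2$. We write $D_{ij}$ for the squared distances of the configuration under discussion.

\begin{lemma}\label{lemconf}
For $n\ge4$ there is $c=c(n)>0$ such that $dS/dt<0$ whenever $c\min(S,1)>\sum_{i\ne j}|p_{ij}-u|$.
\end{lemma}

\begin{proof}
The function $G(x)=x\phi'(x)$ is strictly increasing. As in \cite[Section 3]{W},
$$\frac{dS}{dt}=-4\sum_{i\ne j}(p_{ij}-q_{ij})G(D_{ij}).$$
Let $D_\pm$ and $q_\pm$ be the largest and smallest of the $D_{ij}$ and of the $q_{ij}$. Summing over ordered pairs $e,e'$,
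$$\sum_e(q_e-u)G(D_e)=\frac u2\sum_{e,e'}(q_e-q_{e'})\big(G(D_e)-G(D_{e'})\big),$$
and each term on the right is nonpositive. Hence
$$\frac{dS}{dt}\le4\big(G(D_+)-G(D_-)\big)\Big(\sum_{i\ne j}|p_{ij}-u|-u(q_+-q_-)\Big).$$
We have $D_+\ge S/n$. Since the plane contains no four equidistant points, compactness gives $D_+\ge(1+c_1)D_-$ for some $c_1>0$. Therefore
$$\phi(D_+)-\phi(D_-)\ge G\Big(\frac{D_+}{1+c_1}\Big)\log(1+c_1)\ge c_2\min(S,1).$$
The lemma follows, because $q_+-q_-\ge u\big(1-e^{\phi(D_-)-\phi(D_+)}\big)$.
\end{proof}

Now let $n=3m$ with $m\ge2$. Label the points by $(a,j)$, where $0\le a<m$ and $j\in\Z/3$. The points with a given $a$ form a \emph{triple}. For distinct points $i,i'$, let $b^0_{ii'}=\frac2{n-1}-1$ if they belong to the same triple, and $b^0_{ii'}=\frac2{n-1}$ otherwise. A \emph{coupling} is a symmetric matrix $b^1$ which has zero row sums and vanishes on pairs from the same triple. We consider distributions of the form
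\begin{equation}\label{P}
p_{ij}=u\Big(1+n\eta^2(b^0_{ij}+\eta\, b^1_{ij})+O(\eta^4)\Big).
\end{equation}
For $X\in\C_0^n$, put
$$\rho=\frac1n\sum_i|X_i|^2,\qquad\tau=\frac1n\sum_iX_i^2,\qquad s_a=\sum_jX_{aj},\qquad\kappa=\frac{n-3}{n-1},$$
and
$$E(X)=\sum_i(|X_i|^2-\rho)^2+n|\tau|^2+n\kappa(\rho-1)^2+2\sum_a|s_a|^2,\qquad H(X)=\sum_{i\ne j}b^1_{ij}|X_i-X_j|^2.$$

\begin{lemma}\label{lemexp}
For small $\eta>0$ there is a data set satisfying (\ref{P}). Its distribution depends continuously on $b^1$ and is preserved by every permutation preserving $b^0$ and $b^1$. For any $P$ satisfying (\ref{P}),
\begin{equation}\label{expansion}
(n-1)\eta^{-4}\,\cC(\eta X)=\mathrm{const}+E(X)+\eta H(X)+O(\eta^2)
\end{equation}
in every $C^k$ norm on bounded subsets of $\C^n_0$.
\end{lemma}

\begin{proof}
Perturb a regular simplex in $\R^{n-1}$ so that $|x_i-x_j|^2=1-n\eta^2(b^0_{ij}+\eta b^1_{ij})$. Each row of $b^0$ has mean zero and the same variance $v>0$, and is orthogonal to the corresponding row of $b^1$. So for $\lambda_i=1/2\sigma_i^2$ near $1$, the entropy of $p_{\cdot|i}$ is
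$$\log(n-1)-\tfrac12n^2\eta^4\lambda_i^2\big(v+O(\eta^2)\big).$$
Prescribe the entropy $\log(n-1)-\frac12n^2\eta^4v$. The entropy is strictly decreasing in $\lambda_i$, so $\lambda_i=1+O(\eta^2)$. This gives (\ref{P}), and the continuity and symmetry are clear.

Since $\phi(x)=x+O(x^2)$, Taylor expansion of $\cC=\mathrm{const}+\sum p_{ij}\phi(|y_i-y_j|^2)+\log Z$ shows that the left side of (\ref{expansion}) is
$$\mathrm{const}+\frac1{2n}\sum_{i\ne j}(D_{ij}-\bar D)^2+\sum_{i\ne j}b^0_{ij}D_{ij}+\eta H+O(\eta^2),$$
where $D_{ij}=|X_i-X_j|^2$ and $\bar D$ is their mean. As $X$ is centered, $\sum D_{ij}=2n^2\rho$ and $\sum D_{ij}^2=2n\sum|X_i|^4+4n^2\rho^2+2n^2|\tau|^2$. Hence
$$\frac1{2n}\sum(D_{ij}-\bar D)^2=\sum(|X_i|^2-\rho)^2+n|\tau|^2+n\kappa\rho^2,\qquad\sum b^0_{ij}D_{ij}=2\sum|s_a|^2-2n\kappa\rho.$$
These add up to $E-n\kappa$.
\end{proof}

A \emph{well} is a smooth function $W\ge0$ such that its zero set is a closed submanifold, its Hessian is positive definite on the normal spaces of that submanifold, and all its other critical points are strict saddles.

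\begin{proposition}\label{propwell}
There is $m_0$ such that $E$ is a well on $\C^n_0$ for $m\ge m_0$. Its zero set $\cN$ consists of the configurations in which each triple is an equilateral triangle inscribed in the unit circle. The normal Hessian is bounded below by a positive constant independent of $m$.
\end{proposition}

\begin{proof}
The function $E$ vanishes on $\cN$, and
\begin{equation}\label{Elower}
E\ge\kappa\sum(|X_i|^2-1)^2+2\sum|s_a|^2.
\end{equation}
The only variations of an inscribed equilateral triangle that preserve the three moduli and the sum to first order are rotations. This proves the claims about the zero set and the normal Hessian.

If $X^*\in\cN$ and $v$ is normal to $\cN$, then $E(X^*+tv)=c_2t^2+c_3t^3+c_4t^4$, with
$$c_2\ge c|v|^2,\qquad|c_3|\le C|v|^2\max_i|v_i|,\qquad c_4\ge0,$$
for absolute constants $c,C>0$. Differentiating at $t=1$, we find an absolute $\eps_0>0$ such that a critical point belongs to $\cN$ if each of its triples is within $\eps_0$ of an inscribed equilateral triangle. It therefore suffices to take a sequence of critical points with nonnegative Hessian and $m\to\infty$, and to show that every limit of their triples is such a triangle. We may pass to subsequences.

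With a Lagrange multiplier $\gamma\in\C$, the critical point equation is
\begin{equation}\label{crit}
(|X_{aj}|^2-\mu)X_{aj}+\tau\overline{X_{aj}}+s_a=\gamma,\qquad\mu=\kappa+(1-\kappa)\rho.
\end{equation}
Multiplying by $\overline{X_{aj}}$ and averaging gives $\rho^2\le\frac1n\sum|X_i|^4\le\mu\rho$. Hence $\rho,\mu,|\tau|\le1$, and $\mu\to1$. Averaging (\ref{crit}) itself gives $\gamma=\frac1n\sum|X_i|^2X_i$, so $|\gamma|\le1$. At a point of largest modulus, (\ref{crit}) now gives $|X_i|\le3$.

Keep $\rho,\mu,\tau,\gamma$ at these values. For $w\in\C^3$ put $s(w)=\sum w_j$ and
$$e(w)=\sum_j(|w_j|^2-\mu)^2+2\re\Big(\bar\tau\sum_jw_j^2\Big)+2|s(w)-\gamma|^2.$$
For every $X'\in\C_0^n$, with triples $X'_a$, we have
$$E(X')=\mathrm{const}+\sum_ae(X'_a)+n|\tau(X')-\tau|^2-n(1-\kappa)(\rho(X')-\rho)^2.$$
By (\ref{crit}), each triple $X_a$ is a critical point of $e$. Vary it with velocity $v\in\C^3$ and recenter. The other points, $\tau(X')$ and $\rho(X')$ move with speed $O(|v|/n)$. So the Hessian of $e$ at $X_a$ is at least $-C/n$.

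Assume that $\tau$ and $\gamma$ converge, and that the empirical measures of the triples converge to a measure $\nu$ on $\C^3$. From now on $\tau,\gamma,e$ denote the limits. Every limit $w$ of triples, in particular every point of the support of $\nu$, is a critical point of $e$ with nonnegative Hessian. Differentiating twice along rotations of $w$ gives
$$-8\re\Big(\bar\tau\sum_jw_j^2\Big)+4\re\big(\bar\gamma s(w)\big)\ge0.$$
The $\nu$-integral of the left side is $-24|\tau|^2$. Hence $\tau=0$, and $\re(\bar\gamma s)=0$ on the support of $\nu$.

Now let $w$ be any limit of triples. Put $\lambda_j=|w_j|^2-1$ and $\xi=\gamma-s(w)$, so that $\lambda_jw_j=\xi$. If the $w_j$ are real, an imaginary variation with zero sum shows that
\begin{equation}\label{pairs}
\lambda_j+\lambda_k\ge0\quad\textrm{for }j\ne k.
\end{equation}
Suppose $\xi\ne0$, and rotate $w$ and $\gamma$ so that $\xi>0$. Then the $w_j$ are real, and each lies in $(1,\infty)$ or in $(-1,0)$. By (\ref{pairs}), at most one lies in $(-1,0)$. So $s(w)>0$ and $\gamma=\xi+s(w)>0$. We have shown that $\xi\ne0$ implies $\re(\bar\gamma s)>0$.

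On the support of $\nu$ we therefore have $s=\gamma$ and $|\gamma|^2=0$. Since $\gamma=0$, every limit $w$ has $\xi=0$ and $s(w)=0$, and each $|w_j|$ is $0$ or $1$. If some $w_j=0$, then $w$ is $(0,0,0)$ or $(0,1,-1)$ up to rotation and order. Both violate (\ref{pairs}). So $w$ is an inscribed equilateral triangle.
\end{proof}

We assume $m\ge m_0$ from now on. The image of $\cN$ in $\Sigma_n$ is a union of $2^{m-1}$ tori. They are permuted transitively by the group $\Gamma$ generated by the transpositions $(a,1)\leftrightarrow(a,2)$, $a\ge1$. One of them is
$$T=\{X_{aj}=z_ae^{2\pi ij/3}\ |\ z_0=1,\ z_a=e^{i\theta_a}\},$$
and its induced metric is flat:
\begin{equation}\label{metric}
g_T=3\sum_{a\ge1}d\theta_a^2-\frac3m\Big(\sum_{a\ge1}d\theta_a\Big)^2.
\end{equation}
A \emph{Kuramoto potential} is a function on $T$ of the form
$$\mathrm{const}+\re\sum_{a\ge1}c_az_a+\sum_{1\le a<b}J_{ab}\re(z_a\bar z_b),\qquad c_a\in\C,\quad J_{ab}\in\R.$$

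\begin{lemma}\label{lemkur}
Up to a constant, every Kuramoto potential is $H|_T$ for a $\Gamma$-invariant coupling depending linearly on the coefficients.
\end{lemma}

\begin{proof}
The linear forms $X_{a0}-s_a/3$ and $(X_{01}-X_{02})/\sqrt3$ are $\Gamma$-invariant, and on $T$ they equal $z_a$ and $\sqrt{-1}$. Their coefficients are real and sum to zero. For two such forms $\sum\lambda_iX_i$ and $\sum\lambda'_jX_j$ on different triples, the Euclidean inner product is $-\frac12\sum\lambda_i\lambda_j'D_{ij}$. Its symmetrized coefficient matrix is a coupling.
\end{proof}

\section{Networks of oscillators}\label{secosc}

\subsection{Invariant manifolds}
When a well is perturbed slightly, the flow moves slowly along its zero set.

\begin{lemma}\label{lempers}
Let $W$ be a well on a Riemannian manifold with metric $g$ and zero set $\cN$. Suppose that $g_j\to g$, $W_j\to W$ and $h_j\to h$ in $C^{k+3}$ near $\cN$, that $W_j$ and $dW_j$ vanish on $\cN$, and that $0<\eta_j\to0$. Put $F_j=W_j+\eta_jh_j$.

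Then there are a neighborhood $U$ of $\cN$ and, for large $j$, embeddings $\iota_j:\cN\to U$ converging to the inclusion in $C^{k+1}$, such that $\eta_j^{-1}F_j\circ\iota_j\to h|_{\cN}$ in $C^k$. The image of $\iota_j$ is invariant under the $g_j$-gradient flow of $F_j$ and contains all critical points of $F_j$ in $U$. At these points the normal Hessian is positive definite.
\end{lemma}

\begin{proof}
For the flow of $W$, the manifold $\cN$ consists of equilibria and is normally attracting, so it is $r$-normally hyperbolic for every $r$. We apply the persistence theorem \cite{F}, \cite[Theorem 4.1]{HPS}. It gives $U$ such that every vector field $C^{k+2}$-close to $-\nabla W$ has an invariant manifold $C^{k+2}$-close to $\cN$, containing all complete orbits in $U$.

In tubular coordinates $(x,v)$, write the invariant manifold for $F_j$ as $v=v_j(x)$, where $v_j\to0$ in $C^{k+2}$. Since $dW_j=0$ on $\cN$, the flow locally has the form
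$$\dot x=B_jv+\eta_jb_j,\qquad\dot v=-A_jv+\eta_ja_j.$$
The coefficients are bounded in $C^{k+1}$, and $A_j$ is uniformly invertible near $\cN$. Invariance says that
$$(A_j+Dv_j\,B_j)\,v_j=\eta_j(a_j-Dv_j\,b_j).$$
Hence $v_j=O(\eta_j)$ in $C^{k+1}$, and so $W_j\circ\iota_j=O(\eta_j^2)$ in $C^k$. This gives the limit. The normal Hessian is positive by continuity.
\end{proof}

A \emph{$(k,\eps)$-model} of $(M,g,f)$ is a data set with $\Gamma$-invariant $P$ and an embedding $\iota$ such that (i) and (ii) of Theorem \ref{thmuniv} hold, all solutions are bounded, and every critical point not lying over $\Gamma\cdot\iota(M)$ is a strict saddle. By the two facts recalled in Section \ref{secuniform}, a model also satisfies (iii). We call $(M,g,f)$ \emph{realizable} if it has a $(k,\eps)$-model for all $k\ge2$ and $\eps>0$.

\begin{lemma}\label{lemreal}
\begin{enumerate}
\item[(i)] Every Kuramoto potential on $(T,g_T)$ is realizable.
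\item[(ii)] In Lemma \ref{lempers}, suppose that the ambient manifold $M$ is closed, that the convergence is in $C^\infty(M)$, and that each $(M,g_j,F_j)$ is realizable. Then $(\cN,g|_{\cN},h|_{\cN})$ is realizable.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), use Lemmas \ref{lemexp} and \ref{lemkur}, and apply Lemma \ref{lempers} to (\ref{expansion}) near $T\subset\Sigma_n$ as $\eta\to0$. By Lemma \ref{lemconf}, all solutions are bounded and all critical points have $|X|\le C$, uniformly in $\eta$. Those not lying over $\Gamma\cdot U$ can accumulate only at critical points of $E$ outside its zero set. By Proposition \ref{propwell} they are strict saddles for small $\eta$.

For (ii), take a $(k+3,\eta_j^2)$-model of $(M,g_j,F_j)$. Its function is $W_j+\eta_j(h_j+O(\eta_j))$, so Lemma \ref{lempers} applies to it. Compose the two embeddings. By compactness, the critical points in $M\setminus U$ are strict saddles for large $j$, and they remain so in $\Sigma_n$. At a critical point, the Hessian of $\cC$ preserves the tangent space of an invariant manifold, and hence also its normal space. So positivity on the two successive normal spaces gives positivity on their sum.
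\end{proof}

\begin{remark}\label{remfam}
Both parts hold for continuous families over a compact parameter set, with $W$ fixed, and produce models whose $\tilde g$ and $\tilde f$ vary continuously in $C^k$. Indeed, uniformity follows by applying Lemma \ref{lempers} along convergent sequences of parameters. The graphs are bounded in $C^{k+2}$, and each is the only invariant graph in $U$. By the Arzel\`a--Ascoli theorem they vary continuously in $C^{k+1}$.
\end{remark}

\subsection{Gears}
Let $\T^d=(\R/2\pi\Z)^d$. A \emph{chain} is a list of characters $\chi_0,\ldots,\chi_r$ of $\T^d$ such that $\chi_0=1$, the characters $\chi_1,\ldots,\chi_d$ are the coordinate characters, and each later $\chi_c$ is specified as a \emph{copy} $\chi_a$ or a \emph{product} $\overline{\chi_a\chi_b}$, with $0\le a,b<c$. Any finite set of characters is contained in a chain. By adding copies we may assume that $r\ge m_0$.

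On $\T^r$, with $z_0=1$, define
$$V(z)=\sum_{\rm copies}(1-\re\bar z_az_c)+\sum_{\rm products}(1-\re z_az_bz_c).$$
Let $\Phi:\R^r\to\R^{r-d}$ be the linear map sending the arguments of $z_1,\ldots,z_r$ to those of the monomials in $V$. The latter, together with the arguments of $z_1,\ldots,z_d$, are coordinates on $\T^r$, because the change of variables is integral and unitriangular. In these coordinates $V$ is a sum of terms $1-\cos$. So $V$ is a well, with zero set $\{z_a=\chi_a(\theta)\}\cong\T^d$.

The function $V$ is cubic, but we can produce it from a Kuramoto potential. To each product attach the four forms $\ell=\pm z_a\pm z_b\pm z_c$ with an even number of minus signs. Their cubes add up to $24z_az_bz_c$. For each $\ell$ and each cube root of unity $\omega$, introduce another oscillator $w_{\ell\omega}$. If there are $r'$ products, we take $m=1+r+12r'$, so that $(z,w)$ are coordinates on $T$.

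Suppose that we want the function
\begin{equation}\label{trig}
f=\re\sum_{a=0}^rc_a\chi_a
\end{equation}
on $\T^d$. Put $F(z)=\re\sum c_az_a$, and for small $\alpha,\delta>0$ define the Kuramoto potential
\begin{equation}\label{H}
H=\frac19\sum_{\ell,\omega}\Big(1+\frac{\delta^2}4|\ell|^2-\re\big(\bar w_{\ell\omega}(\omega+\delta\ell)\big)\Big)+\delta^3\Big(r'+\sum_{\rm copies}(1-\re\bar z_az_c)+\alpha F\Big).
\end{equation}
Expanding $|\omega+\delta\ell|=(1+\delta\bar\omega\ell)^{1/2}(1+\delta\omega\bar\ell)^{1/2}$, we obtain
$$\sum_{\omega^3=1}|\omega+\delta\ell|=3+\frac34\delta^2|\ell|^2+\frac38\delta^3\re\ell^3+O(\delta^4).$$
So with $\psi_{\ell\omega}=\arg w_{\ell\omega}-\arg(\omega+\delta\ell)$,
\begin{equation}\label{Hsplit}
H=W_\delta+\delta^3\big(V+\alpha F+O(\delta)\big),\qquad W_\delta=\frac19\sum_{\ell,\omega}|\omega+\delta\ell|\,(1-\cos\psi_{\ell\omega}).
\end{equation}
The error is a function of $z$, and is $O(\delta)$ in every $C^k$ norm.

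Let $X_\delta(\theta)\in T$ be the point with $z_a=\chi_a(\theta)$ and $\psi=0$, and let $g_\chi=X_0^*g_T$.

\begin{proposition}\label{propchain}
For every chain and every $f$ of the form (\ref{trig}), $(\T^d,g_\chi,f)$ is realizable.
\end{proposition}

\begin{proof}
By Lemma \ref{lemreal}(i), $H$ is realizable. Use the coordinates $(z,\psi)$ and let $\delta\to0$. The metric converges, and $W_\delta$ converges to the well $W_0$. By (\ref{Hsplit}) and Lemma \ref{lemreal}(ii), $V+\alpha F$ is realizable on $\{w_{\ell\omega}=\omega\}\cong\T^r$. Now let $\alpha\to0$ and apply Lemma \ref{lemreal}(ii) again.
\end{proof}

Copies let us control the metric. If a chain contains $e^{\pm i\vartheta_j}$, and we append $K_j$ copies of each of these two characters, then (\ref{metric}) gives
\begin{equation}\label{copies}
g_\chi=6\sum_jK_j\,d\vartheta_j^2+g',\qquad0\le g'\le3\sum_a(d\arg\chi_a)^2,
\end{equation}
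where the last sum is over the original chain.

\subsection{Approximate solutions}
We also need a quantitative form of this reduction. An \emph{$\eps$-solution} for a function $F$ is a $C^1$ curve $x(t)$, $t\ge0$, with $|\dot x+\nabla F(x)|\le\eps$. In this subsection $C$ denotes absolute constants.

\begin{lemma}\label{lemtrack}
Let $\cN$ be a closed submanifold of a Euclidean space or flat torus, and let $\Lambda\ge2$. Suppose that on the $1/\Lambda$-neighborhood of $\cN$, the nearest point projection $\Pi$ and functions $W,h$ have derivatives of orders one to three bounded by $\Lambda$. Suppose that $\nabla W=0$ on $\cN$, with normal Hessian at least $1/\Lambda$.

Let $x(t)$ be a $\Lambda\eta^2$-solution for $W+\eta h$ starting within $d_0$ of $\cN$, where $d_0,\eta\le\Lambda^{-10}$. Put $d(t)=d_0e^{-t/2\Lambda}+4\Lambda^2\eta$. Then for all $t\ge0$,
$$\dist(x,\cN)\le d(t),\qquad\Big|\frac d{dt}\Pi(x)+\eta\nabla(h|_{\cN})(\Pi(x))\Big|\le C\Lambda^2d(t)^2.$$
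\end{lemma}

\begin{proof}
Let $v=x-\Pi(x)$. As long as $|v|\le1/2\Lambda^2$,
$$\frac12\frac d{dt}|v|^2=v\cdot\dot x\le-\frac{|v|^2}\Lambda+\Lambda|v|^3+2\Lambda\eta|v|\le-\frac{|v|^2}{2\Lambda}+2\Lambda\eta|v|.$$
Since $d(t)<1/2\Lambda^2$, this proves the first bound. Next,
$$\dot x=-\nabla^2W(\Pi(x))\,v-\eta\nabla h(\Pi(x))+O(\Lambda d^2).$$
The first term is normal to $\cN$, and $D\Pi(x)$ differs from the tangential projection by $O(\Lambda d)$. This proves the second bound.
\end{proof}

In particular, if $d_0\le\eta$ then $\Pi(x(t/\eta))$ is a $\Lambda^C\eta$-solution for $h|_{\cN}$, for all time.

Fix a chain and a function (\ref{trig}). A curve in $\Sigma_n$ \emph{$\eps$-follows $f$ from $\theta_0$} if, after a linear change of time, it stays within $\eps$ of $X_0(\theta(t))$ for all $t\ge0$, where $\theta(t)$ is an $\eps$-solution for $f$ on $(\T^d,g_\chi)$ starting within $\eps$ of $\theta_0$. Set
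$$\delta=\alpha^3,\qquad\eta=\delta^7,$$
and let $P$ satisfy (\ref{P}) with the coupling given by (\ref{H}).

\begin{proposition}\label{proptrack}
Let $\Lambda$ bound $n$, $1/\eps$, the $|c_a|$ and the norm of some right inverse of $\Phi$. Let $\alpha\le\Lambda^{-C_0}$, where $C_0$ is a large absolute constant.
\begin{enumerate}
\item[(i)] A $\delta^6$-solution for $H$ on $T$ that starts within $\delta^3$ of $X_\delta(\theta_0)$ $\eps$-follows $f$ from $\theta_0$.
\item[(ii)] If $Y_0/\eta$ is within $\eta$ of $X_\delta(\theta_0)$, then $Y(t)/\eta$ $\eps$-follows $f$ from $\theta_0$.
\item[(iii)] There is a measurable map $\Theta:\C_0^n\to\T^d$, independent of $f$, such that the following holds for almost every $\Xi$. If $\alpha$ is small enough, depending also on $\Xi$, and $Y_0=\eta\Xi$, then for some $t_0$ the curve $Y(t_0+t)/\eta$ $\eps$-follows $f$ from $\Theta(\Xi)$, up to relabeling by $\Gamma$.
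\end{enumerate}
\end{proposition}

\begin{proof}
We apply Lemma \ref{lemtrack} to $E$, $W_\delta$ and $V$, with small parameters $\eta$, $\delta^3$ and $\alpha$. Each time its hypotheses hold with $\Lambda^C$ in place of $\Lambda$. For $E$, the zero set is a union of products of circles of fixed radius, a fixed distance apart, and we use Proposition \ref{propwell}. For $W_\delta$, the zero set is a graph over $\T^r$ with derivatives $O(\Lambda^C\delta)$. For $V$, the normal Hessian is controlled by the right inverse of $\Phi$, and the lifts of the zero set to $\R^r$ are parallel affine spaces at least $2\pi/\|\Phi\|$ apart. The eigenvalues of (\ref{metric}) lie between $3/m$ and $3$.

For (i), use (\ref{Hsplit}) and project to the zero set of $W_\delta$. After rescaling time, the $z$ coordinates of the projection form a $\Lambda^C\delta$-solution for $V+\alpha F$ on $\T^r$, starting within $\alpha$ of $(\chi_a(\theta_0))$. Since $\Lambda^C\delta\le\alpha^2$, we may project again to the zero set of $V$. We obtain a $\Lambda^C\alpha$-solution for $f$, and all distances involved are at most $\Lambda^C\alpha\le\eps/2$.

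For (ii), the Taylor remainder in (\ref{expansion}) has gradient at most $\Lambda^C\eta^2$ on $\{\max|X_i|\le2\}$. So $Y/\eta$, with time rescaled, is a $\Lambda^C\eta^2$-solution for $E+\eta H$ there. Project to the zero set of $E$, rescale time and divide by rotations. We obtain a $\Lambda^C\eta$-solution for $H$ on $T$. As $\Lambda^C\eta\le\delta^6$, part (i) applies.

For (iii), start at $\Xi$ and run the gradient flow of $E$ to its limit, which we move into $T$ using $\Gamma$. From there run the flow of $W_0$ to its limit in $\T^r$, and then the flow of $V$ to its limit $\Theta(\Xi)\in\T^d$. For each of these analytic wells, almost every solution converges to the zero set. The limit map is the projection along the smooth stable foliation of a normally attracting manifold of equilibria. It is a submersion on the basin, so preimages of null sets are null. Hence $\Theta$ is defined almost everywhere.

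Fix such a $\Xi$ and let $\alpha\to0$. On bounded intervals of rescaled time, $Y/\eta$ converges to the solution for $E$, so it comes within any given $d_0$ of the first limit point. By Lemma \ref{lemtrack}, after a further time $O(\log(1/\eta))$ we have $d(t)=O(\eta)$, and the projection has moved by $O(d_0^2+\eta\log(1/\eta))$. From then on the projection gives an $O(\eta)$-solution for $H$. Since $d_0$ is arbitrary, we may take its starting point to converge to the first limit point. Now $H\to W_0$ and $V+\alpha F\to V$ as $\alpha\to0$. So the same argument applies at the second and third stages, with the error bounds used in (i).
\end{proof}

\section{Proofs of the main results}\label{secproofs}

\begin{proof}[Proof of Theorem \ref{thmuniv}]
First, every smooth function on $\T^d$ with the standard metric is realizable. Indeed, approximate it in $C^k$ by a Fej\'er mean. Take a chain containing the characters that occur and the $e^{\pm i\theta_j}$, and append $K$ copies of each $e^{\pm i\theta_j}$. By (\ref{copies}), $g_\chi/6K$ tends to the standard metric as $K\to\infty$. Now apply Proposition \ref{propchain}.

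By Nash's theorem \cite{N}, after scaling $g$ we may assume that $M$ is isometrically embedded in $\T^d$, with positive codimension. We construct a well with zero set $M$. Let $\varrho=\dist(\cdot,M)^2$ and take $c>0$ small. Solve $\Delta v=-1$ on $\{\varrho>c\}$ with $v=0$ on the boundary. Then $v>0$, and by the Hopf lemma the derivative $\partial_\varrho v$ along normal rays is positive on a collar $\{c\le\varrho\le c'\}$, where $c'<1$. Let $\zeta$ be a smooth nondecreasing function equal to $0$ near $(-\infty,c]$ and to $1$ near $[c',\infty)$. Put
$$W=(1-\zeta(\varrho))\,\varrho+\zeta(\varrho)(1+v).$$
On the collar, $\partial_\varrho W=1-\zeta+\zeta\,\partial_\varrho v+\zeta'(1+v-\varrho)>0$. Beyond it, $\Delta W=-1$, so all critical points there are strict saddles. Thus $W$ is a well. Extend $f$ to $\T^d$ and apply Lemma \ref{lemreal}(ii) to $W+\eta_jf$. It follows that $(M,g,f)$ is realizable, which gives (i), (ii) and (iii).

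For (iv), choose a finite-dimensional space of smooth functions which maps isomorphically onto the space of $k$-jets along $A$. Let $B$ be its closed ball of radius $\eps/2$ in the $C^k$ norm. Apply the above to the family $f+\varphi$, $\varphi\in B$. The extensions and Fej\'er means can be taken linear in the function, with one chain for the whole family. By Remark \ref{remfam} we obtain $(k,\eps')$-models whose functions $\tilde f_\varphi$ depend continuously on $\varphi$. The map sending $\varphi$ to the jet of $\tilde f_\varphi-f$ along $A$ is then continuous and within $O(\eps')$ of the identity. For small $\eps'$ it has a zero in $B$, by Brouwer's theorem. The corresponding model satisfies (i) to (iv).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmrate}]
Apply Theorem \ref{thmuniv} to $f=(1-\cos\theta)^{k+1}$ on the circle, with $A=\{0\}$, jets of order $2k+3$ and $\eps$ small. Then $\tilde f'(\theta)=c\,\theta^{2k+1}(1+O(\theta))$ with $c>0$, uniformly in $\eps$. So the only critical points of $\tilde f$ are $0$ and a nondegenerate maximum.

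Up to relabeling, almost every solution therefore converges to $\iota(0)$. Since $\cC$ is continuous and decreases along solutions, $\iota(0)$ is a global minimizer. By Theorem \ref{thmuniv}(ii), the Hessian there has a one-dimensional kernel, and the invariant circle is a center manifold.

By the reduction principle \cite[Chapter 2]{Ca}, a solution in $\Sigma_n$ converging to $\iota(0)$ is exponentially asymptotic to a solution $\theta(t)$ on the center manifold. We have $\theta\equiv0$ only on the strong stable manifold, which has codimension one. Otherwise $\dot\theta=-(c'+o(1))\theta^{2k+1}$ with $c'>0$, so $\theta^{-2k}\sim2kc't$. The distance to $\iota(0)$ in $\Sigma_n$ is then comparable to $t^{-1/2k}$, which gives the lower bound. The speed of $Y(t)$ equals that of its image in $\Sigma_n$, which is $O(t^{-1-1/2k})$. Integrating gives the upper bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmexp}]
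Take $d=1$, a large integer $L$, and the gear train
\begin{equation}\label{gears}
\chi_1=e^{i\theta},\qquad\chi_{c+1}=\overline{\chi_c\chi_c}\quad(1\le c\le2L).
\end{equation}
Its last character is $e^{4^Li\theta}$. Append $1500L$ copies of this character and $1500L$ copies of $\chi_0$. Then $m=3026L+2$, and the copies account for more than $99$ percent of the points. In $X_0(\theta)$ they lie at the vertices of two inscribed equilateral triangles with relative angle $4^L\theta$. For small $\eps$, any configuration within $\eps$ of $X_0(\theta)$ shows three clusters if $4^L\theta\in\frac{2\pi}3\Z$, and six clusters if $4^L\theta\in\frac\pi3+\frac{2\pi}3\Z$.

After centering, $Y_0=\eta\Xi$ with $\Xi$ a standard Gaussian in $\C^n_0$. By averaging over the circle, there is $\theta_*$ such that $\Theta(\Xi)$ is within angle $2^{-L}$ of $\{\theta_*,\theta_*+\pi\}$ with probability at most $\frac2\pi2^{-L}$. Since $\Theta$ does not depend on $f$, we may now choose $f=-\cos(\theta-\theta_*)$.

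Outside this event, and for $\eps$ small in terms of $L$, an $\eps$-solution starting within $\eps$ of $\Theta(\Xi)$ moves toward $\theta_*$ through an angle of at least $2^{-L-1}$. Then $4^L\theta$ changes by at least $2^{L-1}$. Take the data set of Lemma \ref{lemexp}. By Proposition \ref{proptrack}(iii), the probability that $Y/\eta$ eventually $\eps$-follows $f$ from $\Theta(\Xi)$ tends to $1$ as $\eta=\alpha^{21}\to0$. Since $n=O(L)$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmhard}]
A \emph{cyclic program} has $N\ge2$ bits $b_j=\pm1$ with given initial values, and instructions
$$b_j\leftarrow\mathrm{NAND}(b_{j'},b_{j''}):=1-\tfrac12(1+b_{j'})(1+b_{j''}),\qquad j',j''\ne j.$$
A round executes these for $j=1,\ldots,N$ in order, and rounds are repeated forever. Suppose that the state is eventually constant. Then it is constant after $2^N$ rounds, and the final state is fixed by every instruction. Finding the final value of a given bit is PSPACE-hard. To see this, take a polynomial-space machine which stays put after halting. Let each round evaluate a NAND circuit for the negation of its next configuration, and then overwrite the configuration bits.

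\smallskip
\emph{Step 1: a gradient flow that runs the program.} Use coordinates $(\xi_1,\ldots,\xi_N,\vartheta)$ on $\T^{N+1}$. Let $L\in\{N+3,N+4\}$ be even, and define the clock $\tau=2^L\vartheta$. Choose $2\pi$-periodic, piecewise polynomial $C^3$ functions as follows. The function $\varsigma$ equals $1$ on $[\frac12,\frac32]$ and $-1$ on $[-\frac32,-\frac12]$. The functions $\zeta_1,\ldots,\zeta_N$ are translates of a rescaled bump with values in $[0,1]$. Their supports in $(0,2\pi)$ are disjoint and in order, each equals $1$ on an interval of length $1/N$, and $|\zeta_j'|\le CN$.

With $\nu_j=\mathrm{NAND}(\varsigma(\xi_{j'}),\varsigma(\xi_{j''}))$, put
$$U=\frac12\sum_j\Big((1-\zeta_j(\tau))(\xi_j-\varsigma(\xi_j))^2+\zeta_j(\tau)(\xi_j-\nu_j)^2\Big),$$
where the function $\xi_j$ is modified outside $[-2,2]$ to be periodic. Choose an integer $B=O(N^2)$ with $|\partial_\tau U|\le B/100N$, and let
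$$g_0=|d\xi|^2+B\,d\tau^2,\qquad f_0=U+\frac{2^LB}{6N}\cos\vartheta,\qquad\eps_0=\frac1{100N}.$$
Let $\theta_0$ be the point where $\vartheta=\pi/2$ and $\xi$ is the initial state. Consider an $\eps_0$-solution for $f_0$ starting within $\eps_0$ of $\theta_0$. We take the supports of the $\zeta_j$ more than $\eps_0$ away from $2\pi\Z$. Up to an error $\eps_0$,
$$\dot\tau=\frac{\sin\vartheta}{6N}-\frac{\partial_\tau U}B.$$
So $\frac1{20N}\le\dot\tau\le\frac1{3N}$ until $\vartheta$ reaches $5\pi/6$. By then the clock has completed at least $2^N$ periods. In each period, each $\zeta_j$ equals $1$ for a time at least $3$.

Say that $\xi_j$ \emph{holds} $b=\pm1$ if $|\xi_j-b|\le\frac14$. Then $\varsigma'(\xi_j)=0$, so the instructions that read $\xi_j$ exert no force on it. If also $\zeta_j=0$ or $\nu_j=b$, then $|\dot\xi_j+\xi_j-b|\le\eps_0$, and $\xi_j$ continues to hold $b$.

Suppose that all coordinates hold values when $\tau$ enters the support of $\zeta_j$. The coordinates other than $\xi_j$ keep their values, so $\nu_j=\pm1$ is constant. Also $\xi_j$ stays in $[-\frac54,\frac54]$, since its velocity points inward at the endpoints. While $\zeta_j=1$ we have $|\dot\xi_j+\xi_j-\nu_j|\le\eps_0$. So after time $3$,
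$$|\xi_j-\nu_j|\le\tfrac94e^{-3}+\eps_0<\tfrac14.$$
Thus instruction $j$ is executed. By induction, $\xi$ holds the final state after $2^N$ periods. It then does so forever, whatever $\tau$ does, because $\nu_j=\varsigma(\xi_j)$ for all $j$.

\smallskip
\emph{Step 2: a chain of polynomial length.} The function $U$ is a sum of $O(N)$ products, each of at most four functions of one of the variables $\xi_j,\tau$, with polynomially bounded $C^3$ norms. Truncate their Fourier series. In polynomial time we obtain a trigonometric polynomial $f$ with $|df-df_0|_{g_0}\le\eps_0/3$. Apart from $\cos\vartheta$, it has polynomially many terms, with polynomially bounded frequencies in $(\xi,\tau)$.

Build a chain by passing from $e^{i\vartheta}$ to $e^{i\tau}$ with $L$ gears, as in (\ref{gears}). Add the conjugates of $e^{i\tau}$ and of the $e^{i\xi_j}$. Obtain each required character by multiplying by one of $e^{\pm i\tau},e^{\pm i\xi_j}$ at a time. Finally append $K$ copies of each $e^{\pm i\xi_j}$ and $BK$ copies of $e^{\pm i\tau}$.

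By (\ref{copies}), $g_\chi=6Kg_0+g'$. Both $g'$ and $df$ are polynomially bounded with respect to $g_0$, independently of $K$. So for polynomially large $K$ and $1/\eps$, an $\eps$-solution for $6Kf$ in the metric $g_\chi$ is an $\eps_0$-solution for $f_0$ in the metric $g_0$.

The map $\Phi$ has a polynomially bounded right inverse. To solve $\Phi\theta=v$, set the arguments of $e^{i\xi_j}$ and $e^{i\tau}$ to zero. Solve the gear equations backward, dividing by $2$ at each step. Solve the other equations forward, where each step adds at most $2\max|v_c|$.

\smallskip
\emph{Step 3: the reduction.} In Proposition \ref{proptrack}(ii), applied to $6Kf$, both $n$ and $\log(1/\eta)$ can now be taken polynomial in $N$. In polynomial time we compute a rational $P$ satisfying (\ref{P}), and a rational centered $Y_0$ within $\eta^2$ of $\eta X_\delta(\theta_0)$. The solution is bounded, so it converges.

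Let $\xi_j$ correspond to the bit in question. Let $y_1$ be the point labeled $(j,0)$, and let $y_2,y_3$ be the points labeled $(0,1),(0,2)$. Up to scale, congruence and an error $\eps$, these lie at $e^{i\xi_j}$ and $e^{\pm2\pi i/3}$. For $\xi_j\in[\frac34,\frac54]$,
$$\frac{|e^{i\xi_j}-e^{2\pi i/3}|}{|e^{i\xi_j}-e^{-2\pi i/3}|}=\frac{\sin(\pi/3-\xi_j/2)}{\sin(\pi/3+\xi_j/2)}<0.64.$$
The ratio is inverted when $\xi_j$ changes sign. So the promise holds, and the answer gives the final value of the bit.
\end{proof}

\section{Examples with perplexity 30}\label{sec30}

Let $\beta(x)=(1+x)^{-1}$. We realize the oscillators in a second way, as the orientations of distant clusters. Up to a constant, a Kuramoto potential is $H=\sum_{0\le a<b<m}\re(J_{ab}z_a\bar z_b)$ with $J$ Hermitian and $z_0=1$.

Let $n=32m$ and $\omega=e^{2\pi i/32}$, and label the points by $(a,j)$ with $j\in\Z/32$. Put $o_a=e^{2\pi ia/m}$ and $d_{ab}=|o_a-o_b|$. For $r>0$ and large $R$, define symmetric weights
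$$A_{aj,ak}=\beta(r^2|\omega^j-\omega^k|^2),\qquad A_{aj,bk}=\frac1{R^2d_{ab}^2}\Big(1-\frac{d_{ab}^6}R\re(J_{ab}\omega^{k-j})\Big)\quad(a\ne b).$$
All rows have the same sum. Let $Z_*$ be the total. In this section the implied constants, and the required size of $R$, are polynomial in $m$ and $\max|J_{ab}|$.

The perplexity of a row of a single cluster tends to $31$ as $r\to0$. For large $r$, more than half of the row is carried by the two nearest neighbors, and the perplexity is less than $20$. So for large $R$ we can choose $r$ in a fixed compact subinterval of $(0,\infty)$ so that, when $J=0$, every row of $A$ has perplexity exactly $30$. The term containing $J$ has zero row sums on each block, so it changes the entropies by $O(R^{-4})$.

For large $K$ there are points with $|x_i-x_j|^2=K-\log A_{ij}$ (such additive shifts are also used in \cite{BSV}). At perplexity $30$ they have $1/2\sigma_i^2=1+O(R^{-4})$, and by symmetry $\sigma_i$ is constant on each cluster. Hence
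\begin{equation}\label{P30}
p_{ij}=Z_*^{-1}A_{ij}\,(1+O(R^{-3})).
\end{equation}
The last factor is invariant under cyclic shifts within a cluster, and is constant up to $O(R^{-5})$ on each block $a\ne b$. A sufficiently fine rational approximation of $A/Z_*$ which respects the cyclic symmetry has the same properties.

\begin{proposition}\label{prop30}
Let $P$ be as above, and let $Y_0$ be within $R^{-4}$ of $y_{aj}=Ro_a+re^{i\theta_a}\omega^j$. Then $Y(t)$ converges, and for all $t\ge0$,
$$y_{aj}=c_a(t)+re^{i\theta_a(t)}\omega^j+O(R^{-2}),\qquad|c_a-c_b|=Rd_{ab}+O(1),$$
where $\theta_a(0)=\theta_a+O(R^{-4})$ and
$$\dot\theta_a=-\frac{64}{Z_*R^7}\frac{\partial H}{\partial\theta_a}+O(R^{-8}).$$
\end{proposition}

\begin{proof}
Initially $q_{ij}/p_{ij}$ is $1+O(R^{-3})$ within clusters and $1+O(R^{-1})$ between them. So $\cC(Y_0)\le\sum(p_{ij}-q_{ij})^2/q_{ij}=O(R^{-4})$. Also $\sum(\sqrt{p_{ij}}-\sqrt{q_{ij}})^2\le\cC$, and $\cC$ decreases. So at all times $q_{ij}/p_{ij}$ is $1+O(R^{-2})$ within clusters and $1+O(R^{-1})$ between them.

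Consider the map sending $Z$ and the shape of one cluster to the $q_{ij}$ within that cluster. It is an immersion at the regular polygon. Indeed, a vector in the kernel has $\dot D_{jk}=\lambda(1+D_{jk})$ with $\lambda=-\dot Z/Z$. For four vertices forming a square, the quantity
$$D_{12}+D_{23}+D_{34}+D_{41}-D_{13}-D_{24}=|y_1-y_2+y_3-y_4|^2$$
vanishes to second order. This forces $\lambda=0$, and the vector is an infinitesimal rigid motion. By continuity in $t$, we get $Z=Z_*+O(R^{-2})$, and each cluster stays within $O(R^{-2})$ of a regular polygon of radius $r$. The estimate for the centroids $c_a$ follows. In particular $Y(t)$ is bounded, so it converges.

Write $y_{aj}-c_a=\zeta_a\omega^j+v_{aj}$, where $v_a$ is orthogonal to the complex line spanned by $(\omega^j)$. Put $\theta_a=\arg\zeta_a$. For a given $Z$, the force within a cluster is minus the gradient of $\sum\big(p_{jk}\phi(D_{jk})+\beta(D_{jk})/Z\big)$. By cyclic symmetry, this gradient is tangent to $\{v_a=0\}$ along that subspace. Up to $O(R^{-2})$, the Hessian is $\sum q_{jk}(d\phi(D_{jk}))^2$, which is positive definite in $v_a$, with a lower bound $c/m$.

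The force from the other clusters, minus its mean over $j$, is $O(R^{-4})$. So are its derivatives in the positions, for fixed $Z$. Hence
$$\frac d{dt}|v_a|\le-\frac cm|v_a|+O(R^{-4}),$$
and so $v_a$ and $\dot v_a$ are $O(R^{-4})$. The angular momentum of the cluster is therefore
$$\sum_j\im\big(\overline{(y_{aj}-c_a)}\,\dot y_{aj}\big)=32|\zeta_a|^2\dot\theta_a+O(R^{-8}).$$
Internal forces do not contribute to it. Setting all $v_b=0$ changes the torque of the external forces by $O(R^{-8})$.

It remains to compute this torque for exact polygons. Expand the interaction of clusters $a$ and $b$ in powers of $w=\zeta_a\omega^j-\zeta_b\omega^k$ and $\bar w$, about $c=c_a-c_b$. For the repulsion and the block-constant part of $P$, the terms of degree less than $32$ depend only on $|\zeta_a|,|\zeta_b|$ and $c$ after summing over $j,k$. They give no torque. The $O(R^{-5})$ relative error in $P$ gives torque $O(R^{-8})$.

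For the part containing $J$, shifting $j$ and $k$ together shows that only powers of $|w|^2$ survive below degree $32$. Since $\partial_c\partial_{\bar c}\log(1+|c|^2)=(1+|c|^2)^{-2}$, we obtain, with derivatives in $\theta$,
$$\sum_{j,k}\re(J_{ab}\omega^{k-j})\log(1+|c+w|^2)=-\frac{32^2\re(J_{ab}\zeta_a\bar\zeta_b)}{(1+|c|^2)^2}+O(R^{-6}).$$
The torque is thus $-2\cdot32^2r^2Z_*^{-1}R^{-7}\,\partial H/\partial\theta_a+O(R^{-8})$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm30}]
After a linear change of time, the relative angles $\theta_a-\theta_0$ of Proposition \ref{prop30} form an $O(1/R)$-solution for $H$ in the metric (\ref{metric}). Take $H$ as in (\ref{H}) and $R=\delta^{-7}$. Then Proposition \ref{proptrack}(i) applies.

For (i), use the gear train (\ref{gears}) with $f=-\cos\theta$, starting from $\theta=\pi/2$. Then $n=O(L)$, and the cluster of the last gear turns through an angle of at least $4^L$ relative to cluster $0$.

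For (ii), use the chain from the proof of Theorem \ref{thmhard}. Fix a rational $r$ for which a single cluster has perplexity within $\frac12$ of $30$, and round $A/Z_*$ and $Y_0$ to polynomially many digits. If cluster $a$ carries the bit in question, then
$$\det(y_{0,0}-y_{0,16},\,y_{a,0}-y_{a,16})=4r^2\sin\xi_a+O(\eps).$$
In the limit, its sign is the final value of that bit.
\end{proof}

\section{Further questions}

Our results show that a useful general bound on convergence needs assumptions on $P$. They suggest the following questions.

\begin{enumerate}
\item[(i)] Suppose that the $p_{ij}$ are perturbed by independent random factors $1+O(n^{-C})$. Is the number of rearrangements of the clusters then polynomial in $n$, with high probability?
\item[(ii)] Does Theorem \ref{thmuniv}, including the statement about almost all initial data, hold at a fixed perplexity? Does it hold for data in a fixed dimension?
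\item[(iii)] Does Theorem \ref{thmhard} hold for random initial data? This calls for an effective form of Proposition \ref{proptrack}(iii).
\item[(iv)] Does Theorem \ref{thmuniv} hold for pictures in $\R^3$? Four unit vectors with zero sum need not form a regular tetrahedron, so Proposition \ref{propwell} needs a replacement.
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{AHK} S. Arora, W. Hu and P. Kothari, \emph{An analysis of the t-SNE algorithm for data visualization}, COLT 2018.
\bibitem{AF} A. Auffinger and D. Fletcher, \emph{Equilibrium distributions for t-distributed stochastic neighbour embedding}, arXiv:2304.03727.
\bibitem{BSV} N. Bergam, S. Snoeck and N. Verma, \emph{t-SNE exaggerates clusters, provably}, arXiv:2510.07746.
\bibitem{CM} T. Cai and R. Ma, \emph{Theoretical foundations of t-SNE for visualizing high-dimensional clustered data}, J. Mach. Learn. Res. 23 (2022).
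\bibitem{CHMP} J. Calder, Z. Huang, R. Murray and A. Pickarski, \emph{On the continuum limit of t-SNE for data visualization}, arXiv:2604.12041.
\bibitem{Ca} J. Carr, \emph{Applications of centre manifold theory}, Springer, 1981.
\bibitem{CMRB} C. Criscitiello, A. McRae, Q. Rebjock and N. Boumal, \emph{Sensor network localization has a benign landscape after low-dimensional relaxation}, arXiv:2507.15662.
\bibitem{F} N. Fenichel, \emph{Persistence and smoothness of invariant manifolds for flows}, Indiana Univ. Math. J. 21 (1971).
\bibitem{HM} N. Haridas and R. Murray, \emph{On the abundance of critical points of the t-SNE energy}, arXiv:2609.04379.
\bibitem{HR} G. Hinton and S. Roweis, \emph{Stochastic neighbor embedding}, NIPS 2002.
\bibitem{HPS} M. Hirsch, C. Pugh and M. Shub, \emph{Invariant manifolds}, Lecture Notes in Math. 583, Springer, 1977.
\bibitem{JW} S. Jeong and H.-T. Wu, \emph{Convergence analysis of t-SNE as a gradient flow for point cloud on a manifold}, arXiv:2401.17675.
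\bibitem{KM} M. Kapovich and J. Millson, \emph{Universality theorems for configuration spaces of planar linkages}, Topology 41 (2002).
\bibitem{KKR} J. Kempe, A. Kitaev and O. Regev, \emph{The complexity of the local Hamiltonian problem}, SIAM J. Comput. 35 (2006).
\bibitem{LPP} J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan and B. Recht, \emph{First-order methods almost always avoid strict saddle points}, Math. Program. 176 (2019).
\bibitem{LM} R. Li and E. Mossel, \emph{Some theoretical limitations of t-SNE}, arXiv:2604.13295.
\bibitem{LS} G. Linderman and S. Steinerberger, \emph{Clustering with t-SNE, provably}, SIAM J. Math. Data Sci. 1 (2019).
\bibitem{Lo} S. \L ojasiewicz, \emph{Sur les trajectoires du gradient d'une fonction analytique}, Seminari di Geometria 1982--1983, Bologna, 1984.
\bibitem{vH} L. van der Maaten and G. Hinton, \emph{Visualizing data using t-SNE}, J. Mach. Learn. Res. 9 (2008).
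\bibitem{MP} R. Murray and A. Pickarski, \emph{Large data limits and scaling laws for tSNE}, arXiv:2410.13063.
\bibitem{N} J. Nash, \emph{The imbedding problem for Riemannian manifolds}, Ann. of Math. 63 (1956).
\bibitem{PS} J. Palis and S. Smale, \emph{Structural stability theorems}, Proc. Sympos. Pure Math. 14, AMS, 1970.
\bibitem{Po} P. Pol\'a\v cik, \emph{Complicated dynamics in scalar semilinear parabolic equations in higher space dimension}, J. Differential Equations 89 (1991).
\bibitem{RW} T. Roughgarden and J. Wang, \emph{The complexity of the $k$-means method}, ESA 2016.
\bibitem{SO} J. \v S\'ima and P. Orponen, \emph{Continuous-time symmetric Hopfield nets are computationally universal}, Neural Comput. 15 (2003).
\bibitem{T} T. Tao, \emph{On the universality of potential well dynamics}, Dyn. Partial Differ. Equ. 14 (2017).
\bibitem{V} A. Vattani, \emph{$k$-means requires exponentially many iterations even in the plane}, Discrete Comput. Geom. 45 (2011).
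\bibitem{W} B. Weinkove, \emph{Stochastic neighborhood embedding and the gradient flow of relative entropy}, arXiv:2409.16963.
\end{thebibliography}

\end{document}
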